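\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The least maximal correlation of ordered random variables, with an application in toxicology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least maximal correlation of real random variables $Y\leq X$ with given marginals is determined. It is the square root of the supremum of the odds ratio of the two distribution functions. For copulas supported below the graph of an increasing bijection, we decide when the minimizer is unique and when it can be absolutely continuous. For a sequence of concave constraints, one Markov chain comes within a factor two of the lower bound for all pairs at once. For standard normal marginals and upward steps of at most $\Delta$, we obtain a stationary chain with transition densities whose maximal correlation at lag $n$ is $\exp(-(1+o(1))n^2\Delta^2/8)$, and the constant $1/8$ is optimal. The chain generated by the main copula of Bj\"ornham, Br\"annstr\"om and Persson has correlation at least $\exp(-n\Delta^2/2)$.
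\end{abstract}

\section{Introduction and main results}
Two standard normal variables with $Y\leq X+\Delta$ cannot be independent. The following result says how close they can come. Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

\begin{proposition}\label{pro:normal}
Let $\Delta>0$. There are standard normal $X,Y$ with $Y\leq X+\Delta$ and $\Corr(f(X),g(Y))\leq c$ for all nonconstant square integrable $f(X),g(Y)$ if and only if
\[
c\geq\frac{\Phi(-\Delta/2)}{\Phi(\Delta/2)}.
\]
In that case $(X,Y)$ can be given a density which is positive almost everywhere on $y<x+\Delta$.
\end{proposition}

The proof closes this section. Bj\"ornham, Br\"annstr\"om and Persson \cite{BBP} construct absolutely continuous pairs of this kind from copulas supported on a hypograph $v\leq H(u)$. They link such pairs into a Markov chain of individual injury thresholds, where the constraint makes the injuries occur in the right order. The probit model prescribes only the marginals and the order. It is therefore natural to ask how much of the resulting dependence is forced, and how much is added by the construction.

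\begin{problem}\label{prb}
Find the least dependence compatible with given marginals and an order constraint. Decide whether an absolutely continuous distribution attains it, and how nearly it can be attained by all pairs of a Markov chain at once.
\end{problem}

We measure dependence by the \emph{maximal correlation}
\[
R(X,Y)=\sup_{f,g}\Corr(f(X),g(Y)),
\]
taken to be $0$ if $X$ or $Y$ is constant. It vanishes exactly for independent pairs \cite{Renyi}, and for a stationary Markov chain $R(X_0,X_n)$ is the $\rho$--mixing coefficient. If $(U,V)$ is distributed according to a copula $C$, we write $R(C)=R(U,V)$. The \emph{singular mass} of $C$ is the mass of its singular part with respect to Lebesgue measure. A copula or a set is \emph{opposite symmetric} if it is invariant under $(u,v)\mapsto(1-v,1-u)$. We denote the odds by $Q(u)=u/(1-u)$, and for $\theta\geq1$ we put
\[
L_\theta(u)=\frac{\theta u}{1+(\theta-1)u},\qquad\text{so that }Q(L_\theta(u))=\theta Q(u).
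\]

\begin{definition}
Let $\HH$ be the set of increasing bijections $H$ of $[0,1]$ with $H(u)\geq u$. For $H\in\HH$, let $\CC_H$ be the set of copulas supported on $v\leq H(u)$, and let
\begin{equation}\label{eqn:r}
r(H)=\sup_{0<u<1}\sqrt{\frac{Q(u)}{Q(H(u))}}\in(0,1].
\end{equation}
The \emph{contact set} $Z(H)$ is the set of $u\in(0,1)$ where the supremum is attained.
\end{definition}

\begin{theorem}\label{thm:main}
Let $H\in\HH$, $r=r(H)$ and $Z=Z(H)$. Then
\[
\min_{C\in\CC_H}R(C)=r,
\]
and one minimizer is
\begin{equation}\label{eqn:opt}
C(u,v)=\min\{u,\;r^2v+(1-r^2)uv\}.
\end{equation}
Moreover:
\begin{enumerate}
\item The least singular mass of a minimizer is $\int_Z\frac{1-H(u)}{1-u}\,du$. Thus an absolutely continuous minimizer exists if and only if $Z$ has measure zero.
\item If $Z$ has measure zero and $r<1$, some absolutely continuous minimizer has a density which is positive almost everywhere on $v<H(u)$. It can be taken opposite symmetric if the hypograph is.
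\item The minimizer is unique if and only if $H=L_\theta$ for some $\theta\geq 1$.
\end{enumerate}
\end{theorem}

The formula extends to arbitrary marginals, with or without atoms.

\begin{corollary}\label{cor:general}
Let $F_X\leq F_Y$ be distribution functions. Among all pairs with these marginals and $Y\leq X$ almost surely,
\begin{equation}\label{eqn:general}
\min R(X,Y)=\sup_x\sqrt{\frac{F_X(x)(1-F_Y(x))}{(1-F_X(x))F_Y(x)}},
\end{equation}
where $x$ ranges over the points with $F_X(x)>0$ and $F_Y(x)<1$, and $\sup\emptyset=0$.
\end{corollary}

For the threshold chains of \cite{BBP} we obtain the following.

\begin{theorem}\label{thm:chain}
Let $\Delta_1,\Delta_2,\ldots>0$ and $D_{ij}=\Delta_{i+1}+\dots+\Delta_j$. Call a sequence $X_0,X_1,\ldots$ of standard normal variables \emph{admissible} if $X_k\leq X_{k-1}+\Delta_k$ for all $k$.
\begin{enumerate}
\item Every admissible sequence, Markov or not, satisfies
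\[
R(X_i,X_j)\geq\Phi(-D_{ij}/2)/\Phi(D_{ij}/2)\quad\text{for all }i<j.
\]
\item Some admissible Markov chain satisfies
\[
R(X_i,X_j)\leq2\Phi(-D_{ij}/2)\quad\text{for all }i<j.
\]
\item For every $\delta>0$, some admissible Markov chain with transition densities satisfies
\[
R(X_i,X_j)\leq2\Phi(-(D_{ij}-\delta)/2)\quad\text{for all }i<j.
\]
\end{enumerate}
If all $\Delta_k$ are equal, the chains in 2 and 3 can be taken stationary.
\end{theorem}

If $\Delta_k=\Delta$, both chains have $n^{-2}\log R(X_0,X_n)\to-\Delta^2/8$, and by part 1 no admissible sequence has a smaller limit. As $\Delta\to0$ they decorrelate in order $\Delta^{-1}$ steps. The chain generated by the main copula of \cite{BBP} needs at least order $\Delta^{-2}$ steps (Proposition \ref{pro:slow}).

Section \ref{sec:odds} contains the lower bound. Section \ref{sec:min} computes the maximal correlation of the copulas used for all upper bounds, and Section \ref{sec:comp} discusses earlier work. In Section \ref{sec:least} we prove Theorem \ref{thm:main} and Corollary \ref{cor:general}, and show that among finite connected supports such a formula holds only for order constraints. Theorem \ref{thm:chain} is proved in Section \ref{sec:chain} and applied to probit models in Section \ref{sec:tox}.

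\begin{example}\label{exm:normal}
For standard normal marginals, $Y\leq X+\Delta$ corresponds to
\[
H(u)=N_\Delta(u):=\Phi(\Phi^{-1}(u)+\Delta).
\]
With $u=\Phi(x)$ and the hazard rate $h=\phi/(1-\Phi)$ we have
\[
\log\frac{Q(N_\Delta(u))}{Q(u)}=\int_x^{x+\Delta}\bigl(h(z)+h(-z)\bigr)\,dz.
\]
The normal hazard rate is strictly convex \cite{Sampford}. Hence the right hand side is strictly convex in $x$, and it is symmetric about $x=-\Delta/2$. With $u_0=\Phi(-\Delta/2)$ we have $N_\Delta(u_0)=1-u_0$, and so
\begin{equation}\label{eqn:rN}
Z(N_\Delta)=\{u_0\},\qquad r(N_\Delta)=\frac{u_0}{1-u_0},\qquad \frac{2r(N_\Delta)}{1+r(N_\Delta)}=2u_0.
\end{equation}
\end{example}

\begin{proof}[Proof of Proposition \ref{pro:normal}]
Apply Theorem \ref{thm:main} to $(\Phi(X),\Phi(Y))$ with $H=N_\Delta$. By (\ref{eqn:rN}), the contact set is a single point and $r=\Phi(-\Delta/2)/\Phi(\Delta/2)<1$.
\end{proof}

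\section{Maximal correlation and odds}\label{sec:odds}
Let $L^2_0$ be the space of functions in $L^2(0,1)$ with mean zero. For $(U,V)$ distributed according to $C$, let $T_Cf(u)=E[f(V)\mid U=u]$. By the Cauchy--Schwarz inequality, $R(C)$ is the norm of $T_C$ on $L^2_0$. We use three standard facts.
\begin{itemize}
\item Replacing the variables by functions of them does not increase $R$.
\item If $X,X',Y$ is a Markov chain, then $R(X,Y)\leq R(X',Y)$.
\item A mixture of copulas with $R\leq c$ has $R\leq c$.
\end{itemize}
Also, for events $A\subset B$ with probabilities in $(0,1)$, direct computation gives
\begin{equation}\label{eqn:events}
\Corr(1_A,1_B)=\sqrt{Q(P(A))/Q(P(B))}.
\end{equation}

For $0\leq u<1$ put $e_u=1_{(u,1]}/(1-u)$. The functions $e_u-1$ span a dense subspace of $L^2_0$. If $u\leq v$ then $\langle e_u,e_v\rangle=1/(1-u)$, so
\begin{equation}\label{eqn:gram}
\langle e_u-1,e_v-1\rangle=\min\{Q(u),Q(v)\}.
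\end{equation}
Consequently there is a unitary operator
\begin{equation}\label{eqn:W}
W:L^2_0\to L^2(0,\infty),\qquad W(e_u-1)=1_{(0,Q(u)]}.
\end{equation}
This is Doob's transformation of the Brownian bridge into Brownian motion \cite{Doob}. A closely related isometry is used in survival analysis \cite{EJ}.

\begin{lemma}\label{lem:lower}
Let $H\in\HH$ and $C\in\CC_H$. Then $R(C)\geq r(H)$. If equality holds, then
\begin{equation}\label{eqn:equality}
T_Ce_{H(u)}=e_u\quad\text{for every }u\in Z(H).
\end{equation}
\end{lemma}
\begin{proof}
Fix $u\in(0,1)$, and put $f=e_{H(u)}-1$ and $g=e_u-1$. Since $V>H(u)$ implies $U>u$,
\[
\langle T_Cf,g\rangle=E[e_u(U)e_{H(u)}(V)]-1=\frac1{1-u}-1=\|g\|^2.
\]
Thus $T_Cf-g$ is orthogonal to $g$, and by (\ref{eqn:gram})
\[
Q(u)+\|T_Ce_{H(u)}-e_u\|^2=\|T_Cf\|^2\leq R(C)^2Q(H(u)).
\]
Both assertions follow.
\end{proof}

\section{Minification copulas}\label{sec:min}
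Lemma \ref{lem:lower} suggests looking for a copula with $T_Ce_{H(u)}=e_u$ for \emph{all} $u$. For $H\in\HH$ put
\[
w_H(u)=\frac{1-H(u)}{1-u},\qquad0\leq u<1.
\]
Suppose that $H$ is concave. Then $w_H$ is continuous and nonincreasing with $w_H(0)=1$. So there is a random variable $\xi$ in $(0,1]$ with $P(\xi>H(u))=w_H(u)$ for $0\leq u<1$. Let $U$ be uniform and independent of $\xi$, and let
\begin{equation}\label{eqn:min}
V=\min\{H(U),\xi\}.
\end{equation}
Then
\begin{equation}\label{eqn:cond}
P(V>H(u)\mid U)=w_H(u)1_{\{U>u\}}.
\end{equation}
Taking expectations shows that $V$ is uniform. We denote the copula of $(U,V)$ by $M_H\in\CC_H$, and its operator by $T_H$. The recursion (\ref{eqn:min}) is that of the minification processes of time series analysis \cite{LM}.

\begin{theorem}\label{thm:min}
Let $H,H_1,H_2\in\HH$ be concave. Then $T_{H_1}T_{H_2}=T_{H_2\circ H_1}$ and
\begin{equation}\label{eqn:norm}
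R(M_H)=\esssup_{0<u<1}\frac{w_H(u)}{\sqrt{H'(u)}}.
\end{equation}
\end{theorem}
\begin{proof}
Equation (\ref{eqn:cond}) says that $T_He_{H(u)}=e_u$. The function $H_2\circ H_1$ is concave, and both $T_{H_1}T_{H_2}$ and $T_{H_2\circ H_1}$ map $e_{H_2(H_1(u))}$ to $e_u$. Since these functions span a dense subspace, the two operators are equal.

Let $\psi=Q\circ H\circ Q^{-1}$, an increasing bijection of $[0,\infty)$. By (\ref{eqn:W}), the operator $WT_HW^{-1}$ maps $1_{(0,\psi(s)]}$ to $1_{(0,s]}$. For $0=s_0<\dots<s_m$ it therefore maps
\[
\sum_ic_i1_{(\psi(s_{i-1}),\psi(s_i)]}\quad\text{to}\quad\sum_ic_i1_{(s_{i-1},s_i]}.
\]
Such step functions are dense in $L^2(0,\infty)$, so
\[
R(M_H)^2=\sup_{0\leq s<t}\frac{t-s}{\psi(t)-\psi(s)}=\esssup\frac1{\psi'}.
\]
The last equality holds because $\psi$ is continuous, and locally Lipschitz on $(0,\infty)$. Finally $Q'(u)=(1-u)^{-2}$ gives $\psi'(Q(u))=H'(u)/w_H(u)^2$ almost everywhere.
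\end{proof}

\begin{example}\label{exm:logistic}
For $H=L_\theta$ we have $\psi(s)=\theta s$, so
\[
R(M_{L_\theta})=\theta^{-1/2}.
\]
Here $w_H(u)=1/(1+(\theta-1)u)=1-(1-1/\theta)L_\theta(u)$. Thus $\xi=1$ with probability $1/\theta$, and otherwise $\xi$ is uniform on $(0,1)$. It follows that
\begin{align*}
M_{L_\theta}(u,v)&=u-(u-L_\theta^{-1}(v))_+\bigl(1-(1-1/\theta)v\bigr)\\
&=\min\{u,\;v/\theta+(1-1/\theta)uv\}.
\end{align*}
This is the copula of consecutive terms of the Pareto process of Yeh, Arnold and Robertson \cite{YAR}.
\end{example}

For other concave $H$, the copula $M_H$ is still nearly optimal.

\begin{theorem}\label{thm:two}
If $H\in\HH$ is concave and $r=r(H)$, then $R(M_H)\leq 2r/(1+r)$.
\end{theorem}
\begin{proof}
We may assume $r<1$. Put $\theta=r^{-2}$, so that $H\geq L_\theta$. Let $H$ be differentiable at $u\in(0,1)$, and write the tangent there as $z\mapsto b+\kappa^2z$ with $\kappa>0$. The tangent lies above $H$, hence above $L_\theta$, and so
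\begin{equation}\label{eqn:tangent}
1-b\leq\kappa^2z+\frac{1-z}{1+(\theta-1)z},\qquad0\leq z\leq1.
\end{equation}
Taking $z=1$ gives $1-b\leq\kappa^2$, and therefore
\[
w_H(u)=\frac{1-b-\kappa^2u}{1-u}\leq1-b.
\]
By (\ref{eqn:norm}) it suffices to show that $1-b\leq2r\kappa/(1+r)$.

If $\kappa<r$, take $z=1$ in (\ref{eqn:tangent}), and if $\kappa>1/r$, take $z=0$. In both cases $1-b\leq r\kappa\leq 2r\kappa/(1+r)$. Otherwise there is $z\in[0,1]$ with $1+(\theta-1)z=1/(r\kappa)$, and (\ref{eqn:tangent}) becomes
\[
1-b\leq\frac{2\kappa/r-\kappa^2-1}{\theta-1}\leq\frac{2\kappa(1/r-1)}{1/r^2-1}=\frac{2r\kappa}{1+r}.\qedhere
\]
\end{proof}

\section{Comparison with other methods}\label{sec:comp}
B\"ucher and Staud \cite{BS} computed the maximal correlation of the Marshall--Olkin distribution, and another proof is given in \cite{CC}. The key step in \cite{BS} is the case $H(u)=1-(1-u)^k$ of (\ref{eqn:norm}), where the value is $k^{-1/2}$. Maximal correlation is minimized under a different kind of constraint, on pairwise marginals, in \cite{FRKT}. Formula (\ref{eqn:r}) was suggested by Arveson's distance formula \cite{Arveson}, which expresses the distance to the triangular operators as the largest norm of a corner. That formula does not provide a positivity preserving operator, and we do not use it.

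Two other notions of least dependence have been worked out for ordered pairs. Arnold, Molchanov and Ziegel \cite{AMZ} and Nutz and Wang \cite{NW} describe the ordered pair with the smallest joint distribution function. It minimizes Kendall's $\tau$ and Spearman's $\rho$, but it can be very far from independent. In the normal problem it is carried by the lines $y=x+\Delta$ and $y=-x$, so $\cos(2\pi X/\Delta)=\cos(2\pi Y/\Delta)$ and $R(X,Y)=1$.

Butucea, Delmas, Dutfoy and Fischer \cite{BDDF}, and also \cite{AMZ}, find the ordered pair of maximal entropy. It is characterized in \cite{BDDF} by having a density of product form on its support. For $H=N_\Delta$ it has the copula of \cite[Theorem 1.4]{BBP}, as we now check. Define $G$ on $(0,1)$ by
\[
G(1-u_0)=1,\qquad G'(v)/G(v)=1/(v-H^{-1}(v)).
\]
On the part $u+v\leq1$ of the hypograph, the density in \cite{BBP} is $G'(v)/G(H(u))$ for $u\leq u_0$ and $(1-2u_0)G'(1-u)G'(v)$ for $u>u_0$. It is extended by opposite symmetry. Since $H^{-1}(1-u)=1-H(u)$, we have
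\[
G(H(u))G'(1-u)=\frac{G(H(u))G(1-u)}{H(u)-u}.
\]
The right hand side has logarithmic derivative zero and equals $1/(1-2u_0)$ at $u_0$. So the two expressions for the density coincide. The second is opposite symmetric, so both are valid on the whole hypograph. In particular the density has product form, and
\begin{equation}\label{eqn:BBP}
P(V\leq v\mid U=u)=G(v)/G(H(u)),\qquad v\leq H(u).
\end{equation}
This copula does not minimize $R$ for any $\Delta$, because $P(V>1-u_0\mid U=u)$ is not constant on $u>u_0$, as (\ref{eqn:equality}) requires. Along a chain the difference becomes large.

\begin{proposition}\label{pro:slow}
Let $X_0,X_1,\ldots$ be the standard normal Markov chain whose $k$th step has the copula (\ref{eqn:BBP}) with $H=N_{\Delta_k}$. Then
\[
\Corr(X_0,X_n)\geq\exp\Bigl(-\frac12\sum_{k=1}^n\Delta_k^2\Bigr).
\]
\end{proposition}
\begin{proof}
Consider one step, with parameter $\Delta$ and transition operator $T$. Put $g=G\circ\Phi$. Then $g'=\lambda g$, where
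\[
\lambda(x)=\frac{\phi(x)}{\Phi(x)-\Phi(x-\Delta)}=\Bigl(\int_0^\Delta e^{sx-s^2/2}\,ds\Bigr)^{-1}.
\]
Thus $|\log\lambda|$ grows at most linearly, and $\lambda(x+\Delta)=\lambda(-x)e^{-\Delta x-\Delta^2/2}$. For standard normal $X$ this gives
\begin{equation}\label{eqn:log}
E\log\lambda(X+\Delta)-E\log\lambda(X)=-\Delta^2/2.
\end{equation}

Let $\mathcal A$ be the class of nondecreasing, locally absolutely continuous functions in $L^2(\phi)$. For $f\in\mathcal A$, equation (\ref{eqn:BBP}) and Tonelli's theorem give
\[
Tf(x)=f(x+\Delta)-\frac1{g(x+\Delta)}\int_{-\infty}^{x+\Delta}f'(y)g(y)\,dy.
\]
Since $Tf\in L^2(\phi)$, the integral is finite for almost all $x$, hence for all $x$. Differentiation shows that $Tf\in\mathcal A$ and
\[
(Tf)'(x)=\frac{\lambda(x+\Delta)}{g(x+\Delta)}\int_{-\infty}^{x+\Delta}f'(y)g(y)\,dy=\lambda(x+\Delta)\,T(f'/\lambda)(x).
\]
Iterate this from $f(x)=x$, writing $\lambda_k$ for the function belonging to $\Delta_k$. Gaussian integration by parts, $E[Xf(X)]=Ef'(X)$ for $f\in\mathcal A$, then yields
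\[
E[X_0X_n]=E\prod_{k=1}^n\frac{\lambda_k(X_{k-1}+\Delta_k)}{\lambda_k(X_k)}.
\]
Jensen's inequality and (\ref{eqn:log}) complete the proof.
\end{proof}

\section{Least dependent copulas with prescribed support}\label{sec:least}
We fit a curve $L_\theta$ under $H$, and use the room between the two curves to spread out the singular part of $M_{L_\theta}$.

\begin{lemma}\label{lem:spread}
Let $H\in\HH$ and $\theta\geq1$ satisfy $L_\theta\leq H$, and let $Z=\{u\in(0,1):L_\theta(u)=H(u)\}$. There is $C\in\CC_H$ with $R(C)\leq\theta^{-1/2}$ and singular mass $\int_Zw_H$. If $\theta>1$ and $Z$ has measure zero, its density is positive almost everywhere on $v<H(u)$.
\end{lemma}
\begin{proof}
The function $K=L_\theta^{-1}\circ H$ belongs to $\HH$, and $Z$ is its set of fixed points in $(0,1)$. Let $J$ be a component of the open set $(0,1)\setminus Z$. For $a\in J$, the iterates $K^n(a)$ tend to the endpoints of $J$ as $n\to\pm\infty$. So the cells $[K^n(a),K^{n+1}(a))$, $n\in\mathbb Z$, form a partition of $J$.

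Let $U$ be uniform. If $U\in Z$, put $U'=U$. If $U$ lies in a component $J$, draw $a$ uniformly from $J$, and then draw $U'$ uniformly from the cell containing $U$. For each $a$ this preserves the uniform distribution on $J$, so $U'$ is uniform. Also $U'\leq K(U)$. With an independent $\xi$ as in Example \ref{exm:logistic}, put
\[
V=\min\{L_\theta(U'),\xi\}.
\]
Then $V$ is uniform and $V\leq H(U)$. Since $U,U',V$ is a Markov chain, $R(U,V)\leq R(U',V)=\theta^{-1/2}$.

Given $U=u\notin Z$, the variable $L_\theta(U')$ has a density, and so does $V$. Given $U=u\in Z$, the law of $V$ is absolutely continuous apart from an atom of mass $w_H(u)$ at $H(u)$. This gives the singular mass.

Finally, the conditional law of $V$ dominates
\[
(1-1/\theta)\,P(L_\theta(U')>v\mid U=u)\,dv.
\]
Let $u\notin Z$ and $v<H(u)$. With positive probability, $a$ is below $u$ and so close to it that $K(a)>\max\{u,L_\theta^{-1}(v)\}$. Then $U'$ is uniform on $[a,K(a))$, and exceeds $L_\theta^{-1}(v)$ with positive probability. This proves the last assertion.
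\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=r^{-2}$. By (\ref{eqn:r}) we have $L_\theta\leq H$, with equality in $(0,1)$ exactly on $Z$. So $M_{L_\theta}\in\CC_H$. By Example \ref{exm:logistic} this is the copula (\ref{eqn:opt}), and its maximal correlation is $r$. By Lemma \ref{lem:lower} it is a minimizer.

\emph{Part 1.} Lemma \ref{lem:spread} gives a minimizer with singular mass $\int_Zw_H$. Conversely, let $C$ be any minimizer, let $P_s$ be the conditional law of $V$ given $U=s$, and let $Z_0$ be a countable dense subset of $Z$. For almost every $s$, the law $P_s$ is carried by $[0,H(s)]$, and by (\ref{eqn:equality})
\[
P_s((H(u),1])=w_H(u)\quad\text{for all }u\in Z_0\text{ with }u<s.
\]
All but countably many $s\in Z$ are limits from the left of points of $Z_0$. Letting $u\nearrow s$ in $Z_0$, we obtain $P_s(\{H(s)\})=w_H(s)$ for almost every $s\in Z$. Thus the graph of $H$, a null set, has mass at least $\int_Zw_H$. Since $w_H>0$, this integral vanishes only if $Z$ has measure zero.

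\emph{Part 2.} Take the copula of Lemma \ref{lem:spread}. If the hypograph is opposite symmetric, the copula of $(1-V,1-U)$ is also an absolutely continuous minimizer. The average of the two has the required properties.

\emph{Part 3.} The function $H$ belongs to the family $(L_\theta)$ exactly when $Z=(0,1)$. In that case (\ref{eqn:equality}) determines $T_C$, and hence $C$. Otherwise $(0,1)\setminus Z$ is open and nonempty. The minimizer $M_{L_\theta}$ then has singular mass $\int_0^1w_{L_\theta}>\int_Zw_H$, so it differs from the minimizer of Lemma \ref{lem:spread}.
\end{proof}

\begin{remark}
If $r<1$, the infimum of $R$ over absolutely continuous copulas in $\CC_H$ is $r$ even when it is not attained: apply Lemma \ref{lem:spread} with $\theta\nearrow r^{-2}$. If $r=1$, every copula in $\CC_H$ is a minimizer. The criterion in part 1 then reduces to the known condition for the existence of an absolutely continuous ordered pair, cf.\ \cite[Section 3]{BDDF}.
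\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Let $r$ be the right hand side of (\ref{eqn:general}). Since $\{X\leq x\}\subset\{Y\leq x\}$, equation (\ref{eqn:events}) gives $R(X,Y)\geq r$.

If $r=0$, an independent pair has $P(X\leq x<Y)=0$ for all $x$, so $Y\leq X$ almost surely. If $r>0$, put $\theta=r^{-2}$, so that $L_\theta\circ F_X\leq F_Y$ everywhere. Let $(U,V)$ be distributed according to $M_{L_\theta}$, and put $X=F_X^{-1}(U)$ and $Y=F_Y^{-1}(V)$, using left continuous quantile functions. Then
\[
V\leq L_\theta(U)\leq L_\theta(F_X(X))\leq F_Y(X),
\]
so $Y\leq X$. Moreover $R(X,Y)\leq R(U,V)=r$.
\end{proof}

The lower bound makes sense for any support, and one may ask whether it is always sharp. Let $I,J$ be finite sets and $S\subset I\times J$. Call marginals $\mu,\nu$ \emph{feasible} if they have a coupling supported on $S$. By (\ref{eqn:events}), every such coupling satisfies
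\begin{equation}\label{eqn:rect}
R\geq\max\sqrt{Q(\mu(A))\,Q(\nu(B))},
\end{equation}
where the maximum is over rectangles $A\times B$ disjoint from $S$ with $\mu(A),\nu(B)>0$, and $\max\emptyset=0$.

\begin{theorem}
Suppose that $S$ is the edge set of a connected bipartite graph on $I,J$. The following are equivalent:
\begin{enumerate}
\item For all feasible $\mu,\nu$, some coupling supported on $S$ attains equality in (\ref{eqn:rect}).
\item The rows $S_i=\{j:(i,j)\in S\}$ are totally ordered by inclusion.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 2, and number $J$ so that $S_i=\{1,\dots,m(i)\}$. Take an optimal pair $Y\leq X$ from Corollary \ref{cor:general}, where $X$ has the law of $m$ under $\mu$ and $Y$ has law $\nu$. Then draw $i$ from $\mu$ conditioned on $m(i)=X$, conditionally independently of $Y$. The maximal correlation of $(i,Y)$ is at most (\ref{eqn:general}). This is the maximum in (\ref{eqn:rect}) restricted to the rectangles $\{m\leq x\}\times\{j>x\}$, so 1 holds.

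Assume that 2 fails. Then the columns are not totally ordered either. We claim that there are two rows, or two columns, which intersect although neither contains the other. If there are no such rows, then distinct maximal rows are disjoint, so by connectedness some row equals $J$. Then all columns intersect, and the claim follows.

By symmetry we may thus take $i_1,i_2$ and $j_1,j_2,j_3$ such that the only pairs among them in $S$ are $(i_1,j_1)$, $(i_1,j_2)$, $(i_2,j_2)$, $(i_2,j_3)$. On these points put $\mu=(\frac12,\frac12)$ and $\nu=(\frac14,\frac12,\frac14)$. The only coupling on $S$ gives mass $\frac14$ to each pair. The function $(1,-1)$ of $i$ has conditional expectation $(1,0,-1)$ given $j$, so $R=1/\sqrt2$. The right hand side of (\ref{eqn:rect}) is $1/\sqrt3$, so 1 fails.
\end{proof}

\section{Markov chains and sampling}\label{sec:chain}
Optimizing each step separately gives only the product of the numbers $r(H_k)$ as a bound for distant pairs. Minification copulas give much more, because they are closed under composition.

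\begin{theorem}\label{thm:concave}
Let $H_1,H_2,\ldots\in\HH$ be concave, and put $r_{ij}=r(H_j\circ\dots\circ H_{i+1})$. Every sequence of uniform variables with $U_k\leq H_k(U_{k-1})$ has $R(U_i,U_j)\geq r_{ij}$. The Markov chain whose $k$th step has copula $M_{H_k}$ is such a sequence, and satisfies
\[
R(U_i,U_j)\leq\frac{2r_{ij}}{1+r_{ij}}\quad\text{for all }i<j.
\]
\end{theorem}
\begin{proof}
Put $H=H_j\circ\dots\circ H_{i+1}$. Then $U_j\leq H(U_i)$, and Lemma \ref{lem:lower} gives the lower bound. For the Markov chain, $(U_i,U_j)$ has copula $M_H$ by Theorem \ref{thm:min}, and Theorem \ref{thm:two} applies.
\end{proof}

\begin{remark}
Without concavity there may be no sequence with $R(U_0,U_2)$ comparable to $r_{02}$. Use the coordinate $x=\log Q(u)$, and fix $\beta<m<\alpha$ and $\ell>0$. Let $H_1\in\HH$ fix $\alpha$ and equal $x+\ell$ for $x\leq m-\ell$. Let $H_2\in\HH$ fix $\beta$ and equal $x+\ell$ for $x\geq m$. Then $r_{02}\leq e^{-\ell/2}$. However, the marginals are equal, so a step almost surely does not cross a fixed point in either direction. Thus $x_2\leq\beta$ implies $x_0\leq\alpha$, and (\ref{eqn:events}) gives $R(U_0,U_2)\geq e^{-(\alpha-\beta)/2}$ for every $\ell$.
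\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
Put $U_k=\Phi(X_k)$. The function $N_\Delta$ is strictly concave, because $N_\Delta'(\Phi(x))=e^{-\Delta x-\Delta^2/2}$. Also $N_\Delta\circ N_{\Delta'}=N_{\Delta+\Delta'}$. Parts 1 and 2 therefore follow from Theorem \ref{thm:concave} and (\ref{eqn:rN}).

For part 3 we randomize the curves, keeping them fixed on a grid so that the errors do not accumulate. Let $\Lambda_k=\Phi(D_{0k}+\delta\mathbb Z)$, where $D_{00}=0$. Then $N_{\Delta_k}$ maps $\Lambda_{k-1}$ onto $\Lambda_k$. Let $A_k\in\HH$ be the piecewise linear interpolant of $N_{\Delta_k}$ with nodes $\Lambda_{k-1}$. It is concave, and $A_k<N_{\Delta_k}$ on $(0,1)\setminus\Lambda_{k-1}$. The functions
\[
H_{k,t}=(1-t)N_{\Delta_k}+tA_k,\qquad0\leq t\leq1,
\]
are concave members of $\HH$. In step $k$, draw an independent uniform $t_k$, and obtain $U_k$ from $U_{k-1}$ by (\ref{eqn:min}) with $H=H_{k,t_k}$. This defines an admissible Markov chain.

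Condition on $U_{k-1}=u\in(0,1)\setminus\Lambda_{k-1}$. Then $H_{k,t_k}(u)$ is uniform on a nondegenerate interval. For each value of $t_k$, the law of $\xi$ is absolutely continuous on $(0,1)$, since its survival function $w_H\circ H^{-1}$ is locally Lipschitz there. As $U_k$ lies in $(0,1)$ and equals one of these two variables, it has a conditional density.

It remains to bound $R(U_i,U_j)$. We may assume $D_{ij}>\delta$, since otherwise the bound is at least $1$. Given $t_{i+1},\dots,t_j$, the pair has copula $M_H$ with
\[
H=H_{j,t_j}\circ\dots\circ H_{i+1,t_{i+1}}.
\]
This function is increasing and agrees with $N_{D_{ij}}$ on $\Lambda_i$. Every interval $[\Phi(x-\delta),\Phi(x)]$ meets $\Lambda_i$, so $H\geq N_{D_{ij}-\delta}$ and $r(H)\leq r(N_{D_{ij}-\delta})$. By Theorem \ref{thm:two} and (\ref{eqn:rN}),
\[
R(M_H)\leq2\Phi(-(D_{ij}-\delta)/2).
\]
The copula of $(U_i,U_j)$ is a mixture of these copulas, so it obeys the same bound.

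If all $\Delta_k=\Delta$, the chain in part 2 is stationary. In part 3, decrease $\delta$ so that $\Delta/\delta$ is an integer. Then the grids $\Lambda_k$ coincide, and so do the transition laws.
\end{proof}

The constructions are also sampling procedures. The one in Lemma \ref{lem:spread} uses uniform random numbers and iterations of $K$ and $K^{-1}$. A step of the chain above requires one inversion of the monotone function $w_H$. Neither involves numerical integration.

We do not know whether part 3 holds with $\delta=0$, or whether one admissible sequence can attain the bound of part 1 for all pairs.

\section{Application to toxicological probit models}\label{sec:tox}
In \cite[Section 7]{BBP}, an individual exposed to the concentration $c$ reaches injury level $k$ when
\[
\Gamma_k(t)=\alpha_k+\beta_k\log\int_0^tc(s)^{n_k}\,ds
\]
reaches a standard normal threshold $\gamma_k$. Suppose that the levels $0,\dots,m$ have a common slope $\beta_k>0$ and a common exponent $n_k>0$, and that $\alpha_0>\dots>\alpha_m$. Then $\Gamma_{k-1}-\Gamma_k=\alpha_{k-1}-\alpha_k=:\Delta_k$. The levels are passed in the right order for every exposure exactly when $\gamma_k\geq\gamma_{k-1}-\Delta_k$, that is, when $X_k=-\gamma_k$ is admissible. Theorem \ref{thm:chain} and Proposition \ref{pro:slow} now give the following.

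\begin{corollary}
Under these assumptions, let $D=\alpha_0-\alpha_m$ and $\delta>0$. Every threshold model that respects the order has
\[
R(\gamma_0,\gamma_m)\geq\Phi(-D/2)/\Phi(D/2).
\]
Whatever the number and positions of the intermediate levels, some such model is Markov, has a joint density, and satisfies
\[
R(\gamma_0,\gamma_m)\leq2\Phi(-(D-\delta)/2).
\]
If the levels are equally spaced, the Markov model built from the copula (\ref{eqn:BBP}) has $\Corr(\gamma_0,\gamma_m)\geq\exp(-D^2/(2m))$.
\end{corollary}

With the copula (\ref{eqn:BBP}), merely subdividing the injury scale thus drives the correlation between the mildest and the most severe threshold to $1$. Neither the order, the Markov property nor absolute continuity forces this. For example, let $D=3$. The unavoidable maximal correlation is about $0.072$, and the chain of Theorem \ref{thm:chain} with $\delta=0.1$ stays below $0.15$ for every $m$. The copula (\ref{eqn:BBP}) gives a correlation above $0.47$ for $m=6$ and above $0.63$ for $m=10$.

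\end{document}
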